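# A Balance Argument for Causal Influence in Federated Edge Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits a model in which agents report their beliefs to a fusion center at random times and receive a reply only when they report. Kayaalp, İnan, Koivunen, and Sayed found a closed form for the causal impact of an agent in this model by inverting a block matrix. We give a short, self-contained proof of their theorem that uses no matrices. A one-step contraction shows that the expected log-belief ratios converge. In the limit, the corrections that the agents deliver to the fusion center cancel, which leaves one scalar equation per agent. The argument also yields a convergence rate and needs only pairwise independent participation. We prove the companion results as well, and correct the formula for asymmetric communication.

## I. Introduction

Devices that cooperate on an inference task often depend on unreliable links. A vehicle that loses contact with a server continues to collect evidence, but it adds this evidence to an outdated prior. When the link returns, its report mixes new data with an old opinion of the group. This feedback makes it hard to say how much any one device affects the joint decision.

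Kayaalp, İnan, Koivunen, and Sayed [1] measure this effect by freezing the belief of one agent and computing where the fusion center (FC) settles. Their main result, [1, Theorem 4], treats the *symmetric* protocol, in which a silent agent receives nothing. Their proof builds a matrix recursion for the means and sums a Neumann series. It then computes a row of the resulting inverse with a Schur complement and the rank-one inversion formula. A compact expression emerges after a long cancellation.

We work instead with the *correction* that an agent delivers, which is its report minus the FC's prior on the logarithmic scale. In steady state the weighted mean corrections add up to zero. The combined effect of all the other agents on agent $k$ is therefore determined by the correction of agent $k$ alone, and no coupled system is left to solve.

### A. Contributions

- We prove the main theorem of [1] in full, including the existence of the limit (Theorem 4). The proof, in Appendix C, starts from the update rules and uses no other result of this paper or of [1].
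- We give short proofs of the companion statements. For asymmetric communication, the limit differs from the one stated in [1], and this changes the comparison between the protocols.

Section II discusses earlier work. Sections III and IV describe the model and the measure of influence. Section V states the results, numbered as in [1], and Section VI checks the main formula on an example.

## II. Related Work

### A. Causal influence estimation

The measure of influence used here and its synchronous analysis are due to Kayaalp and Sayed [2]. The asynchronous protocols and the formula in Theorem 4 are due to [1]; see also the conference paper [3]. We know of no proof of that formula other than the one in [1]. All our comments on [1] refer to its arXiv version.

An agent with a frozen belief is a *stubborn* agent in the language of opinion dynamics. It is well known that such an agent makes the expected dynamics of an averaging process converge [4], [5]. Our convergence step is an elementary instance of this fact, which appears in [1] as a statement about the largest eigenvalue of a matrix. Equating mean inflow and outflow in steady state is also a standard device, known in queueing theory as rate conservation [6]. Separating an agent's own term from the others before taking expectations is done in [1, Appendix A]. What we add is the observation that the balance at the FC decouples the equations of the agents.

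### B. Cooperative inference

The underlying scheme, with local Bayesian updates and geometric pooling at a server, is studied in [7]. It is a case of log-linear social learning, for which synchronous truth learning is established in [8], [9]. Our proof of asynchronous truth learning uses the classical Bhattacharyya coefficient [10].

**Notation:** Bold symbols are random. For the scalar variables $\boldsymbol\lambda_i$ and $\boldsymbol z_{k,i}$ defined below, the plain symbols $\lambda_i$ and $z_{k,i}$ denote expectations. The sign $\propto$ indicates normalization over the hypotheses. A tilde marks a quantity under intervention.

## III. Federated Inference

### A. Synchronous Collaboration

There are $K$ agents and a finite set of hypotheses $\Theta$ that contains the true one, $\theta^\circ$. At time $i\ge1$, agent $k$ observes $\boldsymbol\xi_{k,i}\sim L_k(\cdot|\theta^\circ)$. The observation vectors are i.i.d. over time, with arbitrary dependence across agents. We assume that

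$$
d_k(\theta)\triangleq D_{\rm KL}\big(L_k(\cdot|\theta^\circ)\,\|\,L_k(\cdot|\theta)\big)<\infty
$$

for all $k$ and $\theta$. Everyone starts from a prior $\mu_0$ with full support. In each round, the agents and then the FC compute

$$
\boldsymbol\psi_{k,i}(\theta)\propto L_k(\boldsymbol\xi_{k,i}|\theta)\,\boldsymbol\mu_{i-1}(\theta),
\qquad
\boldsymbol\mu_i(\theta)\propto\prod_{k=1}^K\boldsymbol\psi_{k,i}(\theta)^{\pi_k},
\tag{1}
$$

where the weights $\pi_k\in(0,1)$ sum to one.

### B. Two Asynchronous Scenarios

Let $\boldsymbol q_{k,i}\in\{0,1\}$ indicate that agent $k$ reports at time $i$, which happens with probability $p_k\in(0,1]$. These indicators are independent across agents and times, and independent of the observations. The FC substitutes its own prior for each missing report:

$$
\boldsymbol\mu_i(\theta)\propto\prod_{k=1}^K\Big(\boldsymbol\psi_{k,i}(\theta)^{\boldsymbol q_{k,i}}\,\boldsymbol\mu_{i-1}(\theta)^{1-\boldsymbol q_{k,i}}\Big)^{\pi_k}.
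\tag{2}
$$

*1) Asymmetric communication:* Every agent receives $\boldsymbol\mu_i$ and updates as in (1).

*2) Symmetric communication:* Only the reporting agents receive $\boldsymbol\mu_i$, so that

$$
\boldsymbol\psi_{k,i+1}(\theta)\propto L_k(\boldsymbol\xi_{k,i+1}|\theta)\times
\begin{cases}
\boldsymbol\mu_i(\theta), & \boldsymbol q_{k,i}=1,\\
\boldsymbol\psi_{k,i}(\theta), & \boldsymbol q_{k,i}=0.
\end{cases}
\tag{3}
$$

Both scenarios reduce to (1) when every $p_k=1$. The positivity of the $p_k$ and the independence between participation and data are used implicitly in [1].

## IV. Causal Influence

Fix $\theta\ne\theta^\circ$ and, suppressing it from the notation, define

$$
\boldsymbol\lambda_i\triangleq\log\frac{\boldsymbol\mu_i(\theta^\circ)}{\boldsymbol\mu_i(\theta)},\qquad
\boldsymbol z_{k,i}\triangleq\log\frac{\boldsymbol\psi_{k,i}(\theta^\circ)}{\boldsymbol\psi_{k,i}(\theta)},\qquad
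\boldsymbol x_{k,i}\triangleq\log\frac{L_k(\boldsymbol\xi_{k,i}|\theta^\circ)}{L_k(\boldsymbol\xi_{k,i}|\theta)}.
$$

In these variables, rules (2) and (3) read

$$
\boldsymbol\lambda_i=\sum_{\ell=1}^K\pi_\ell\big[\boldsymbol q_{\ell,i}\boldsymbol z_{\ell,i}+(1-\boldsymbol q_{\ell,i})\boldsymbol\lambda_{i-1}\big],
\tag{4}
$$

$$
\boldsymbol z_{k,i+1}=\boldsymbol x_{k,i+1}+\boldsymbol q_{k,i}\boldsymbol\lambda_i+(1-\boldsymbol q_{k,i})\boldsymbol z_{k,i},
\tag{5}
$$

with $\boldsymbol z_{k,1}=\boldsymbol x_{k,1}+\lambda_0$. In the asymmetric scenario, (5) is replaced by $\boldsymbol z_{k,i+1}=\boldsymbol x_{k,i+1}+\boldsymbol\lambda_i$.

Each $\boldsymbol x_{k,i}$ is integrable with mean $d_k$, so all these variables are integrable. We call $(\boldsymbol\lambda_{i-1},\boldsymbol z_{1,i},\dots,\boldsymbol z_{K,i})$ the *state* at time $i$. It is a function of the observations and of earlier indicators, and is therefore independent of $\boldsymbol q_i\triangleq(\boldsymbol q_{1,i},\dots,\boldsymbol q_{K,i})$.

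An intervention on agent $m$ holds $\boldsymbol\psi_{m,i}$ at a fixed belief $\mu_m$ with full support. All other rules, including the participation of agent $m$, stay in force. Thus the update of $\boldsymbol z_{m,i}$ is replaced by

$$
\boldsymbol z_{m,i}=c(\theta)\triangleq\log\frac{\mu_m(\theta^\circ)}{\mu_m(\theta)}\qquad\text{for all } i.
$$

Following [1], [2], let $\widetilde\lambda_\infty(\theta)\triangleq\lim_{i\to\infty}\mathbb E[\widetilde{\boldsymbol\lambda}_i(\theta)]$. The causal impact of agent $m$ is

$$
C_m\triangleq1-\frac1{1+\sum_{\theta\ne\theta^\circ}\exp\{-\widetilde\lambda_\infty(\theta)\}}.
\tag{6}
$$

## V. Theoretical Results

The leading $1$ in (6) is the limiting belief in the truth when nobody is intervened upon. The first theorem justifies this baseline. It is the only result that needs the following assumption.

**Assumption 1 (Global identifiability).** Every $\theta\neq\theta^\circ$ satisfies $\max_k d_k(\theta)>0$.

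**Theorem 1 (Pre-intervention [1]).** *Under Assumption 1 and without intervention, $\boldsymbol\mu_i(\theta^\circ)\to1$ almost surely in all three protocols.*

*Proof:* Appendix A. ∎

We now intervene on agent $m$. In each theorem below, the existence of the limit is part of the claim.

**Theorem 2 (Synchronous collaboration [2]).** *In the synchronous protocol,*

$$
\widetilde\lambda_\infty(\theta)=\frac1{\pi_m}\sum_{k\ne m}\pi_kd_k(\theta)+c(\theta).
$$

This is the case $p_1=\dots=p_K=1$ of either of the next two theorems.

**Theorem 3 (Asymmetric communication, corrected).** *In the asymmetric protocol,*

$$
\widetilde\lambda_\infty(\theta)=\frac1{\pi_mp_m}\sum_{k\ne m}\pi_kp_kd_k(\theta)+c(\theta).
\tag{7}
$$

*Proof:* Appendix B. ∎

The value stated in [1, Theorem 3] is $p_m$ times (7). The aggregation step in [1, Appendix B] omits the term $\pi_m(1-\boldsymbol q_{m,i})\widetilde{\boldsymbol\lambda}_{i-1}$, which rule (2) supplies when agent $m$ is silent. The stated value would be right if the FC used a uniform belief for that agent's missing reports.

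To see that it fails under (2), let all agents other than $m$ be uninformative and take $\mu_0=\mu_m$. No belief ever changes, so the limit is $c(\theta)$, whereas [1] gives $p_mc(\theta)$. This omission does not affect the main theorem, which we state next.

**Theorem 4 (Symmetric communication [1]).** *In the symmetric protocol,*

$$
\widetilde\lambda_\infty(\theta)=\frac1{\pi_mp_m}\sum_{k\ne m}\frac{\pi_kd_k(\theta)}{1-\pi_k(1-p_k)}+\log\frac{\mu_m(\theta^\circ)}{\mu_m(\theta)}.
\tag{8}
$$

*Consequently,*

$$
C_m=1-\Bigg[1+\sum_{\theta\ne\theta^\circ}\frac{\mu_m(\theta)}{\mu_m(\theta^\circ)}\exp\Bigg\{-\frac1{\pi_mp_m}\sum_{k\ne m}\frac{\pi_kd_k(\theta)}{1-\pi_k(1-p_k)}\Bigg\}\Bigg]^{-1}.
\tag{9}
$$

*Proof:* Appendix C. ∎

The proof explains the denominator in (8), which equals $(1-\pi_k)+p_k\pi_k$. Suppose agent $k$ delivers a mean correction $f_k$ per round. By adopting the FC's reply, it loses the part $(1-\pi_k)f_k$ that the FC does not retain. The other agents cancel the retained part $\pi_kf_k$, and agent $k$ is connected for a fraction $p_k$ of their corrections. These two losses must add up to the evidence $d_k$ that the agent gains per round.

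The proof also shows that the means converge geometrically, with ratio at most $1-\pi_mp_m\min_kp_k$. Moreover, it uses only pairwise independence of the indicators within a round.

**Corollary 1 (Comparison of asynchronous scenarios).** *For the same parameters and every $\mu_m$, the impact $C_m$ under symmetric communication is at most the impact under asymmetric communication.*

*Proof:* Since $d_k\ge0$ and $1/(1-\pi_k(1-p_k))\ge1\ge p_k$, the value (8) is at least the value (7). The impact (6) is decreasing in each $\widetilde\lambda_\infty(\theta)$. ∎

For the fusion rule (2), this statement replaces the threshold criterion of [1, Corollary 1].

## VI. A Worked Example

Take $K=2$, $m=1$, $\pi_1=\pi_2=p_1=p_2=1/2$, and a uniform $\mu_1$ as the intervened belief, so that $c=0$. Averaging (4) and (5) over the four participation patterns gives

$$
\widetilde\lambda_i=\tfrac12\widetilde\lambda_{i-1}+\tfrac14\widetilde z_{2,i},
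\qquad
\widetilde z_{2,i+1}=d_2+\tfrac18\widetilde\lambda_{i-1}+\tfrac34\widetilde z_{2,i}.
$$

The fixed point is $\widetilde\lambda_\infty=8d_2/3$ and $\widetilde z_{2,\infty}=16d_2/3$. Formula (8) gives the same value, $4\cdot(d_2/2)/(3/4)=8d_2/3$.

## VII. Conclusion

The causal impact formula of [1] for symmetric communication follows from two facts. The frozen agent makes the mean dynamics a contraction, and in the limit neither the FC nor any agent drifts. Written in terms of corrections, the second fact gives a separate scalar equation for each agent. With correlated participation these equations generally remain coupled, and it would be useful to know which correlation patterns still admit a closed form.

## Appendix A: Proof of Theorem 1

The synchronous protocol is a special case of the other two, which we treat together. Fix $\theta\ne\theta^\circ$ and an agent $r$ with $d_r>0$. By the Cauchy–Schwarz inequality,

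$$
\beta_k\triangleq\mathbb E\,e^{-\boldsymbol x_{k,i}/2}=\int\sqrt{L_k(\cdot|\theta^\circ)L_k(\cdot|\theta)}\le1,
$$

and $\beta_r<1$ because the two distributions of agent $r$ differ. Let $M_i$ be the largest value of $\mathbb E\,e^{-\boldsymbol s/2}$ over the entries $\boldsymbol s$ of the state at time $i$. Let $v_i\triangleq\mathbb E\,e^{-\boldsymbol z_{r,i}/2}\le M_i$.

Let $\boldsymbol y$ be either $\boldsymbol\lambda_i$ or one of the variables $\boldsymbol z_{k,i+1}-\boldsymbol x_{k,i+1}$. In both protocols, $\boldsymbol y$ is a convex combination of the entries of the state at time $i$, with weights that depend only on $\boldsymbol q_i$. The expected weight of $\boldsymbol z_{r,i}$ is at least $\eta\triangleq\pi_rp_r\min_kp_k>0$. Convexity of the exponential and independence give

$$
\mathbb E\,e^{-\boldsymbol y/2}\le(1-\eta)M_i+\eta v_i\le M_i.
$$

Adding the independent variable $\boldsymbol x_{k,i+1}$ to $\boldsymbol y$ multiplies the left side by $\beta_k$. Hence $v_{i+1}\le\beta_rM_i$ and $M_{i+1}\le(1-\eta)M_i+\eta v_i\le M_i$. It follows that

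$$
M_{i+2}\le(1-\eta)M_{i+1}+\eta v_{i+1}\le\big(1-\eta(1-\beta_r)\big)M_i.
$$

Since $M_1=e^{-\lambda_0/2}$ is finite, $\mathbb E\sum_ie^{-\boldsymbol\lambda_i/2}<\infty$. Thus $\boldsymbol\lambda_i\to\infty$ almost surely for each of the finitely many $\theta\neq\theta^\circ$, which proves the claim. ∎

## Appendix B: Proof of Theorem 3

We drop the tildes. For $k\ne m$ we have $\boldsymbol z_{k,i}=\boldsymbol\lambda_{i-1}+\boldsymbol x_{k,i}$, while $\boldsymbol z_{m,i}=c$. Taking expectations in (4) gives

$$
\lambda_i=(1-\pi_mp_m)\lambda_{i-1}+\pi_mp_mc+\sum_{k\ne m}\pi_kp_kd_k.
$$

Since $0<\pi_mp_m<1$, this recursion converges to its fixed point, which is (7). ∎

## Appendix C: Proof of Theorem 4

We drop the tildes. Thus (4) holds, (5) holds for $k\ne m$, and $\boldsymbol z_{m,i}=c$.

### A. Convergence

By (4) and (5), the variables $\boldsymbol\lambda_i$ and $\boldsymbol z_{k,i+1}-\boldsymbol x_{k,i+1}$, for $k\neq m$, are convex combinations of $\boldsymbol\lambda_{i-1},\boldsymbol z_{1,i},\dots,\boldsymbol z_{K,i}$. The weights depend only on $\boldsymbol q_i$. The weight of $\boldsymbol z_{m,i}=c$ is $\pi_m\boldsymbol q_{m,i}$ in the first case and $\pi_m\boldsymbol q_{m,i}\boldsymbol q_{k,i}$ in the second.

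Since $\boldsymbol q_i$ is independent of the state, the means $\lambda_i$ and $z_{k,i+1}-d_k$ are convex combinations of $\lambda_{i-1},z_{1,i},\dots,z_{K,i}$ with weights that do not depend on $i$. Each puts weight at least $\varepsilon\triangleq\pi_mp_m\min_kp_k>0$ on $c$. When we subtract these relations at consecutive times, the constants $c$ and $d_k$ cancel. Therefore

$$
\delta_i\triangleq\max\Big\{|\lambda_i-\lambda_{i-1}|,\ \max_{k\neq m}|z_{k,i+1}-z_{k,i}|\Big\}
$$

satisfies $\delta_{i+1}\le(1-\varepsilon)\delta_i$, and all the means converge to finite limits.

### B. Balance

Define the correction of agent $k$ by $\boldsymbol f_{k,i}\triangleq\boldsymbol q_{k,i}(\boldsymbol z_{k,i}-\boldsymbol\lambda_{i-1})$. Its mean $p_k(z_{k,i}-\lambda_{i-1})$ has a limit $f_k$, and in particular $f_m=p_m(c-\lambda_\infty)$. Equation (4) says that

$$
\boldsymbol\lambda_i-\boldsymbol\lambda_{i-1}=\sum_{\ell=1}^K\pi_\ell\boldsymbol f_{\ell,i}.
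\tag{10}
$$

For $k\neq m$, equations (5) and (10), together with $\boldsymbol q_{k,i}\boldsymbol f_{k,i}=\boldsymbol f_{k,i}$, give

$$
\begin{aligned}
\boldsymbol z_{k,i+1}-\boldsymbol z_{k,i}
&=\boldsymbol x_{k,i+1}-\boldsymbol f_{k,i}+\boldsymbol q_{k,i}(\boldsymbol\lambda_i-\boldsymbol\lambda_{i-1})\\
&=\boldsymbol x_{k,i+1}-(1-\pi_k)\boldsymbol f_{k,i}+\boldsymbol q_{k,i}\sum_{\ell\ne k}\pi_\ell\boldsymbol f_{\ell,i}.
\end{aligned}
\tag{11}
$$

Take expectations and let $i\to\infty$, so that the left sides of (10) and (11) vanish. From (10) we get $\sum_\ell\pi_\ell f_\ell=0$. Since $\boldsymbol q_{k,i}$ is independent of $\boldsymbol f_{\ell,i}$ for $\ell\ne k$, (11) then gives

$$
d_k=(1-\pi_k)f_k-p_k\sum_{\ell\ne k}\pi_\ell f_\ell=(1-\pi_k+p_k\pi_k)f_k.
$$

Consequently,

$$
\pi_mp_m(\lambda_\infty-c)=-\pi_mf_m=\sum_{k\ne m}\pi_kf_k=\sum_{k\ne m}\frac{\pi_kd_k}{1-\pi_k(1-p_k)}.
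$$

This is (8), and substituting it into (6) gives (9). ∎
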